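# Smallest enclosing simplices for tensor product models under shape constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model is nonnegative on its whole domain if it is nonnegative at the vertices of a simplex enclosing the values of its basis functions. In several variables, Wahl and Espinasse use a tensor product of univariate simplices. We determine how far the volume of this simplex can be reduced when the full tensor product basis is kept. For any fixed finite-dimensional space of continuous functions on a compact set that contains the constants, the least volume in $v$ variables, normalized per dimension, lies between $\sigma^v$ and $C\sigma^v$. Here $\sigma$ solves a problem in one variable and $C$ does not depend on $v$. For polynomials of degree at most 3 in each variable we find the unique smallest simplex, and it is a tensor product. In every sufficiently large degree, all tensor products of univariate simplices lose a factor exponential in $v$ per dimension.

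**Keywords.** shape constraints, enclosing simplex, tensor product, nonnegative polynomials, MINVO basis

# 1 Introduction

Requiring a regression function, or one of its derivatives, to be nonnegative imposes infinitely many linear constraints. Wahl and Espinasse [12] replace them by as many constraints as there are coefficients. They enclose the curve traced by the basis functions in a simplex and write one inequality per vertex. In several variables they take the tensor product of these simplices.

Their Theorems 2 and 5 assert that every enclosing simplex contains theirs. This cannot hold as worded, since a smaller triangle exists for the parabola (section 3.1). Their argument takes the endpoints of the curve to be vertices. The question behind their Theorem 5 remains, and we measure it by volume: if the best simplex is used in each variable, is the tensor product the best simplex in all the variables together?

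The key idea is to test a univariate simplex against vector-valued functions. We show that one inequality of this kind decides the question for all numbers of variables at once. When it fails, a random construction beats every tensor product of univariate simplices for large $v$, and meets our lower bound up to a constant per dimension. For polynomials, the inequality holds up to degree 3 and fails in all sufficiently large degrees.

Section 2 reviews earlier work. Section 3 sets up the problem in one variable and section 4 states the main theorems. Sections 5 and 6 give practical consequences and examples. The proofs are in the appendix.

# 2 Selected bibliography

In one variable, Herron [7] looked for small simplices around quadratic and cubic curves, within a prescribed family of bases. Tordesillas and How [11] posed the unrestricted problem and called their solution the MINVO basis. They established global optimality in degrees up to 3 numerically, to within a tolerance. The bases of section 3.3 are theirs. What we add is an exact proof of optimality and uniqueness that holds in any number of variables.

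For a general convex body in dimension $D$, some enclosing simplex has volume at most $(C\sqrt D)^D$ times that of the body, and this order is sharp (see Galicer, Merzbacher and Pinasco [6]). In our setting this leaves a factor exponential in $v$ undetermined in each dimension. For ellipsoids, Aubrun and Szarek [4] show that the Löwner ellipsoid of a projective tensor product is the tensor product of the Löwner ellipsoids.

The closest work in method is that of Aubrun and Müller-Hermes [2, 3]. They prove that the injective-to-Hilbertian norms of the tensor powers of an operator grow at the rate of its 2-summing norm. Our condition (1), restricted to $h=1$, is a bound on a 2-summing norm, and Lemma 2 is an ordered analogue of [3, Proposition 3.1]. Lorentz cones and anticommuting matrices are used to study tensor powers of cones in [1]. These papers concern norms and positive maps, and do not treat enclosing simplices.

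We also borrow John's contact point argument [8], the optimality condition for designs of Kiefer and Wolfowitz [9], and determinantal sampling [10].

# 3 Univariate case

## 3.1 A first example

The triangle of [12] around the curve $(x,x^2)$, $0\le x\le1$, has vertices $(0,0)$, $(\frac12,0)$, $(1,1)$ and area $\frac14$. The triangle with vertices
$$\left(\tfrac12,\tfrac16\right),\qquad \left(\tfrac12\pm\tfrac1{\sqrt3},\ \tfrac12\pm\tfrac1{\sqrt3}\right)$$
has area $1/(3\sqrt3)<\frac14$. It encloses the curve, because the barycentric coordinates of $(x,x^2)$ are
$$\lambda_{1,2}=\tfrac18\big(\sqrt3(2x-1)\mp1\big)^2,\qquad \lambda_3=3x(1-x).$$

## 3.2 A lower bound for every simplex

Throughout, $X$ is a space of real continuous functions on a compact set $\Omega$, with basis $\phi_0=1,\phi_1,\dots,\phi_{d-1}$. Points of $\mathbb R^d$ are identified with linear forms on $X$.

A simplex $S$ is given by independent forms $\ell_1,\dots,\ell_d$ with $\ell_j(1)=1$. The dual basis $\lambda_1,\dots,\lambda_d$ of $X$ sums to 1, and $S$ encloses $\phi(\Omega)$ exactly when all the $\lambda_j$ are nonnegative. If $T$ is the matrix of the vertices, the volume of $S$ is $|\det T|/(d-1)!$. We define the **size** of $S$ as
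$$|\det T|^{1/d}=|\det(\lambda_1,\dots,\lambda_d)|^{-1/d}.$$
The least size of an enclosing simplex is denoted $s(X)$. It is attained, by compactness.

Call $(h,f)$ a **dominated pair** if $h\in X$, $f=(f^1,\dots,f^r)\in X^r$ for some $r$, and $|f(x)|\le h(x)$ on $\Omega$, where $|\cdot|$ is the Euclidean norm. For a quadratic form $Q$ on $X$ write $Q(f)=\sum_aQ(f^a)$.

Let $Q$ be positive semidefinite and let $c$ be a linear form with $c(1)=d$. We call $(Q,c)$ **admissible** if
$$Q(f)^{1/2}\le c(h)\quad\text{for every dominated pair }(h,f).\tag{1}$$
Define
$$\sigma(X)=\max\big\{(\det Q)^{1/(2d)}:\ (Q,c)\text{ admissible}\big\}.$$
A change of basis multiplies $s(X)$ and $\sigma(X)$ by the same factor. To a simplex $S$ we attach $Q_S=\sum_j\ell_j^2$ and $c_S=\sum_j\ell_j$.

**Proposition 1.** *The maximum is attained, and $0<\sigma(X)\le s(X)$. An enclosing simplex $S$ has size $\sigma(X)$ if and only if $(Q_S,c_S)$ is admissible.*

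Upper bounds on $\sigma$ come from random dominated pairs. Functions are identified with their columns of coefficients.

**Proposition 2.** *Let $(h,f)$ be a bounded random dominated pair such that $\mathbb Eh=1$ and $G=\mathbb E\sum_af^a(f^a)^T$ is invertible. Put $\tau=\frac1d\sum_a(f^a)^TG^{-1}f^a$. Then*
$$\log\frac d{\sigma(X)^2}\ \ge\ \frac1d\log\det G-(\mathbb E\tau^2-1).$$

## 3.3 Polynomials of degree at most 3

Let $\Pi_n$ be the polynomials of degree at most $n$ on $[0,1]$, with the monomial basis. Let $S_1$ be the segment with dual basis $1-x,\ x$, and let $S_2$ be the smaller triangle of section 3.1. To define $S_3$, put
$$b=\frac{1+\sqrt{73}}3,\qquad\kappa=\sqrt{\frac{4-b}8},$$
and take the dual basis
$$\lambda_{1,2}(x)=\frac{1\mp\kappa}2\,(1-x)(bx-1\mp2\kappa)^2,\qquad\lambda_{3,4}(x)=\lambda_{1,2}(1-x).$$
The absolute determinants of these three bases are
$$\Delta_1=1,\qquad\Delta_2=\frac{3\sqrt3}2,\qquad\Delta_3=\frac{b^3(4-b)(4+b)^2}{64}\approx21.24.$$

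**Proposition 3.** *For $n=1,2,3$, the pair $(Q_{S_n},c_{S_n})$ is admissible. If equality holds in (1), then $f$ is one of the $\lambda_j$ times a constant vector.*

The proof splits a dominated pair into two pieces and reduces each piece to an inequality on the circle.

# 4 Multivariate case

The space $X_1\otimes\dots\otimes X_v$ consists of functions on $\Omega_1\times\dots\times\Omega_v$ and carries the product basis. The tensor product of enclosing simplices is an enclosing simplex, and its size is the product of their sizes. The best tensor product for $X^{\otimes v}$ therefore has size $s(X)^v$. The first theorem gives the optimum over all simplices.

**Theorem 1.** *For every space $X$ as in section 3.2 there is a constant $C(X)$ such that, for all $v\ge1$,*
$$\sigma(X)^v\le s(X^{\otimes v})\le C(X)\,\sigma(X)^v.$$

The lower bound holds because admissibility passes to tensor products. For the upper bound, we take dominated pairs that give equality in (1) and multiply them as matrices. This yields nonnegative functions of $v$ variables that need not be products, and we draw a basis among them at random.

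**Corollary 1.** *Let $S$ be a smallest enclosing simplex for $X$. If $(Q_S,c_S)$ is admissible, then $S^{\otimes v}$ is a smallest enclosing simplex for every $v$. Otherwise $s(X)>\sigma(X)$, and the size of every tensor product of $v$ enclosing simplices for $X$ is at least $(s(X)/\sigma(X))^v/C(X)$ times the minimum.*

This follows at once from Proposition 1 and Theorem 1. Both cases occur for polynomials.

**Theorem 2.** *Let $n_1,\dots,n_v\in\{1,2,3\}$ and $D=\prod_i(n_i+1)$. Then $S_{n_1}\otimes\dots\otimes S_{n_v}$ is the unique enclosing simplex of least volume for $\Pi_{n_1}\otimes\dots\otimes\Pi_{n_v}$. Its volume is*
$$\frac1{(D-1)!}\prod_{i=1}^v\Delta_{n_i}^{-D/(n_i+1)}.$$

**Theorem 3.** *There are absolute constants $\eta>0$ and $n_0$ such that $s(\Pi_n)\ge(1+\eta)\,\sigma(\Pi_n)$ for all $n\ge n_0$. For these degrees, the size of every tensor product of $v$ univariate enclosing simplices is at least $(1+\eta)^v/C(\Pi_n)$ times $s(\Pi_n^{\otimes v})$.*

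The smallest univariate simplex is not known in large degree, and the proof does not identify it. We bound $s$ and $\sigma$ by two optimization problems over random sequences, with a symmetry condition in the first problem only. We then show that breaking the symmetry gains a fixed amount.

# 5 Practical considerations

1. The simplex of [12, Theorem 1] for $\Pi_n$ has a triangular vertex matrix of determinant $1/n!$. By Theorem 2, for $n\le3$ the volume of its $v$-th tensor power can be divided by exactly $(\Delta_n/n!)^{v(n+1)^{v-1}}$, and by no more. The base is about $1.30$ for $n=2$ and $3.54$ for $n=3$.

2. The radiative shock example of [12] starts from a simplex with $3^6=729$ vertices. Before any term is dropped, its size is $27/16$ times the minimum, a volume ratio above $10^{165}$. Using $S_2^{\otimes6}$ changes the constraint matrix but not the number of constraints.

3. A smaller volume does not imply a larger feasible set in the sense of inclusion. For instance $S_2$ rejects the polynomial $x$, which the triangle of [12] accepts.

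# 6 Examples

## 6.1 A periodic variable

Let $X$ have basis $1,\cos\theta,\sin\theta$. The smallest triangle around the unit circle is equilateral, so $s(X)=(6\sqrt3)^{1/3}>2.18$. With $\alpha$ uniform on the circle, take
$$h=1+\sqrt{2/3}\,\cos(\theta-\alpha),\qquad f=\Big(\sqrt{2/3}+\cos(\theta-\alpha),\ \sqrt{1/3}\,\sin(\theta-\alpha)\Big).$$
Then $|f|=h$, $G=\frac23I$ and $\tau=1$. Proposition 2 gives $\sigma(X)\le3/\sqrt2<2.13$. For periodic variables, tensor products are thus exponentially suboptimal already in degree 1.

## 6.2 A variable in a ball

Let $X$ be the affine functions on the unit ball of $\mathbb R^N$, so $d=N+1$. The smallest simplex is regular (see [6]), and $s(X)^2=dN^{N/d}$.

The dominated pairs $(1,1)$ and $(1,x)$ give $Q(1)\le d^2$ and $\sum_iQ(x_i)\le d^2$. Hadamard's inequality then yields $\sigma(X)^2\le d^2N^{-N/d}$. The loss for each such variable satisfies
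$$s(X)/\sigma(X)\ge N^{N/d}/\sqrt d\sim\sqrt N.$$

# 7 Perspectives and conclusions

For full tensor product models, the least size is now known up to a factor independent of $v$. It is known exactly for polynomials of degree at most 3 in each variable.

Three questions are left open. We do not know the first degree at which tensor products fail: our $\eta$ is very small and we have not computed $n_0$. The construction of Theorem 1 is random, and an explicit one would be useful. Finally, models in which interaction terms are dropped are not covered.

# Appendix: proofs

For every $r$ there are real symmetric traceless matrices $\gamma_1,\dots,\gamma_r$ of order $R=2^r$ with $\gamma_a\gamma_{a'}+\gamma_{a'}\gamma_a=2\delta_{aa'}I$. We write $\Gamma(u)=\sum_au_a\gamma_a$. Then $\Gamma(u)^2=|u|^2I$, so $|\Gamma(u)y|=|u||y|$.

### Proposition 1

*Proof.* If $(Q,c)$ is admissible, then $|c(p)|\le d\|p\|_\infty$ and $Q(p)\le d^2\|p\|_\infty^2$. Hence the admissible pairs form a compact set. If the evaluations at $x_1,\dots,x_d$ are independent, then $Q(p)=\sum p(x_j)^2$ and $c(p)=\sum p(x_j)$ are admissible, with $\det Q>0$.

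Let $(Q,c)$ be optimal and let $S$ be enclosing. Each $(\lambda_j,\lambda_j)$ is dominated, and $\sum_j c(\lambda_j)=d$. Hadamard's inequality and the inequality of the means give
$$|\det(\lambda_1,\dots,\lambda_d)|\,(\det Q)^{1/2}\le\prod_jQ(\lambda_j)^{1/2}\le\prod_jc(\lambda_j)\le1.\tag2$$
So $S$ has size at least $\sigma(X)$. In case of equality the $\lambda_j$ are $Q$-orthonormal and $c(\lambda_j)=1$, that is, $(Q,c)=(Q_S,c_S)$. The converse follows from $\det Q_S=(\det T)^2$. □

### Proposition 2

*Proof.* Let $(Q,c)$ be optimal. Choose coordinates in which $G=I$ and $Q=\operatorname{diag}(q_i)$. The product $\prod q_i$ equals $\det Q\det G$ computed in the original basis.

Let $y_i$ be the sum over $a$ of the squared $i$-th coordinates of the $f^a$. Then $\mathbb Ey_i=1$ and $\sum y_i=d\tau$. With $\beta=c(h)/d$ we also have $\sum q_iy_i\le d^2\beta^2$. By concavity of the logarithm,
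$$\frac1d\sum_iy_i\log q_i\le\tau\log\frac{d\beta^2}\tau=\tau\log d+2\tau\log\frac\beta\tau+\tau\log\tau\le\tau\log d+2(\beta-\tau)+\tau^2-\tau.$$
The inequality between the outer terms also holds when $\tau=0$. Take expectations and use $\mathbb E\beta=\mathbb E\tau=1$. □

### Proposition 3

We begin with a lemma that treats two basis functions at a time.

**Lemma 1.** *Let $S$ be a simplex for $\Pi_n$ with $\lambda_1=wg_1^2$ and $\lambda_2=wg_2^2$, where $w$ is a polynomial and $g_1,g_2$ is a basis of $\Pi_1$. Suppose that*
$$wg_1g_2=z(\lambda_1+\lambda_2)+\sum_{j\ge3}z_j\lambda_j,\qquad\sum_{j\ge3}z_j=-z\ne0,\qquad2z^2+\sum_{j\ge3}z_j^2<\tfrac12.\tag3$$
*If $h$ and $f$ have degree at most 2 and $|f|\le h$ on all of $\mathbb R$, then $Q_S(wf)^{1/2}\le c_S(wh)$. In case of equality, $wf$ is $\lambda_1$ or $\lambda_2$ times a vector.*

*Proof.* Write $f=\alpha_1g_1^2+\alpha_2g_2^2+\alpha_3g_1g_2$ with vector coefficients, and expand $h$ likewise. By homogeneity and continuity, $|f|\le h$ remains true when $(g_1,g_2)$ is replaced by any pair of real numbers.

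Substitute $g_{1,2}=\sqrt2\cos\frac{\theta\mp\delta}2$, where $\delta=\arccos z$. Then $f$ becomes $u_0+u_1\cos\theta+u_2\sin\theta$, with
$$u_0=\alpha_1+\alpha_2+z\alpha_3,\qquad u_1=z(\alpha_1+\alpha_2)+\alpha_3,\qquad u_2=\sqrt{1-z^2}\,(\alpha_1-\alpha_2).$$
Since $c_S(wg_1g_2)=z$, the function $h$ becomes a nonnegative trigonometric polynomial of degree 1 with mean $c_S(wh)$. If this mean is 0 then $f=0$. We may therefore assume that it is 1.

Let $u=u_1\cos\theta+u_2\sin\theta$. Adding the inequalities at $\theta$ and $\theta+\pi$ gives $|u_0+u|+|u_0-u|\le2$, so $|u|\le1$. Write $|u_0\pm u|=p\pm q$, with $|q|\le p\le1$. The inequality $p^2+q^2\le1+p^2q^2$ reads
$$|u_0|^2+|u|^2\le1+\langle u_0,u\rangle^2.\tag4$$
Put $y=\langle u_0,u_1\rangle$. Since $|u|\le1$ for all $\theta$, we have $y^2+\langle u_0,u_2\rangle^2\le|u_0|^2$. Together with (4), this gives
$$|u_0|^2+|u_1|^2\le1+y^2,\qquad|u_2|^2\le1-y^2.$$

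By (3),
$$Q_S(wf)\le|\alpha_1+z\alpha_3|^2+|\alpha_2+z\alpha_3|^2+(\tfrac12-2z^2)|\alpha_3|^2,$$
strictly unless $\alpha_3=0$. Using $(1-z^2)\alpha_3=u_1-zu_0$ and $z^2<\frac14$, we obtain
$$\begin{aligned}2(1-z^2)^2Q_S(wf)&\le(1-3z^2)(|u_0|^2+|u_1|^2)+4z^3y+(1-z^2)|u_2|^2\\&\le2(1-z^2)^2-2z^2(y-z)^2.\end{aligned}$$
Hence $Q_S(wf)\le1$.

Equality forces $\alpha_3=0$, $y=z$ and $|u_2|^2=1-z^2$. Then $u_1=zu_0$, so $|u_0|=1$. Now (4) with $u=u_2$ gives $u_2=\pm\sqrt{1-z^2}\,u_0$. Thus $\alpha_1=0$ or $\alpha_2=0$. □

*Proof of Proposition 3.* We first check (3). For $n=2$ and $w=1$,
$$g_1g_2=\tfrac18\big(3(2x-1)^2-1\big)=\tfrac14(\lambda_1+\lambda_2-\lambda_3),$$
and $3/16<1/2$.

For $n=3$, take $w=1-x$ and write $p^*(x)=p(1-x)$. Expansion gives
$$\begin{aligned}P&:=\lambda_1+\lambda_2=(1-x)\big(1+b^2x(x-\tfrac12)\big),\\N&:=(\lambda_2-\lambda_1)/\kappa=(1-x)\big(b^2x^2+2bx-1-\tfrac b2\big),\\M&:=2wg_1g_2/\sqrt{1-\kappa^2}=(1-x)\big(b^2x^2-2bx-1+\tfrac b2\big).\end{aligned}$$
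In particular $P+P^*=1$, so $S_3$ is an enclosing simplex. Its basis has determinant $\frac{\kappa^2}4|\det(P,N,P^*,N^*)|=\Delta_3$.

With $A=b/2-1$ and $B=(3b-10)/4$, we have
$$M=AP-\tfrac A2P^*+BN^*.$$
Indeed, both sides have the same cubic coefficient and the same value at 0. They agree at $\frac12$ and at 1 because $3b^2-2b-24=0$. This gives the first two conditions in (3).

As $3.1<b<3.2$, we have $0<A<0.6$, $|B|<0.2$ and $\kappa^2>0.1$. The sum of squares in (3) is therefore
$$\tfrac{1-\kappa^2}4\big(\tfrac52A^2+2B^2/\kappa^2\big)<\tfrac14(0.9+0.8)<\tfrac12.$$
By symmetry, Lemma 1 also applies to $\lambda_3,\lambda_4$ with $w=x$.

Now let $(h,f)$ be dominated on $[0,1]$. The symmetric matrix polynomial $Z=hI+\Gamma(f)$ has degree at most $n$ and is positive semidefinite on $[0,1]$. The matrix Markov–Lukács theorem [5] states that such a polynomial can be written $Z=w_1Z_1+w_2Z_2$, with $Z_i$ positive semidefinite on $\mathbb R$ and $\deg(w_iZ_i)\le n$. Here $(w_1,w_2)=(1-x,x)$ for odd $n$, and $(w_1,w_2)=(1,x(1-x))$ for even $n$.

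Put $h_i=\operatorname{tr}Z_i/R$ and $f_i^a=\operatorname{tr}(Z_i\gamma_a)/R$. Then $(h,f)=\sum_iw_i(h_i,f_i)$. Moreover $|f_i|\le h_i$ on $\mathbb R$, because $\Gamma(u)\preceq I$ for unit vectors $u$.

Each piece satisfies (1). This follows from Lemma 1, except when $\deg w_i=n$. In that case $h_i$ and $f_i$ are constant and $w_i$ is a multiple of a basis function, so it is immediate. The triangle inequality for $Q_{S_n}^{1/2}$ now gives (1) for $(h,f)$.

In case of equality, the two pieces of $f$ are vector multiples of different basis functions. They are orthogonal, so equality in the triangle inequality forces one of them to vanish. □

### Theorem 1

Two lemmas come first.

**Lemma 2.** *If $(Q_i,c_i)$ is admissible for $X_i$, $i=1,2$, then $(Q_1\otimes Q_2,c_1\otimes c_2)$ is admissible for $X_1\otimes X_2$.*

*Proof.* Write $Q_2=\sum_jq_j^2$ with linear forms $q_j$, and let $(h,f)$ be dominated. Applying (1) in the second variable shows that
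$$\tilde h=(I\otimes c_2)h,\qquad\tilde f=\big((I\otimes q_j)f^a\big)_{a,j}$$
is a dominated pair in $X_1$. Apply (1) to this pair. □

With Proposition 1, this proves the lower bound.

For the upper bound, fix an optimal $(Q,c)$ and use $Q$-orthonormal coordinates on $X$, and their products on $X^{\otimes v}$. Put $D=d^v$. We must find a nonnegative basis of $X^{\otimes v}$ with sum 1 and absolute determinant at least $C^{-D}$.

**Lemma 3.** *There are finitely many dominated pairs $(h_i,f_i)$, with $d$ components each and $c(h_i)=Q(f_i)=1$, and weights $w_i>0$, such that*
$$\sum_iw_i=d,\qquad\sum_iw_ih_i=1,\qquad\sum_{i,a}w_if_i^a(f_i^a)^T=I,\qquad\sum_iw_if_i^a(f_i^{a'})^T=0\quad(a\ne a').$$
*All $h_i$ are at most 1. If $\max_\Omega h_i=1$ for every $i$, then $s(X)=\sigma(X)$.*

*Proof.* Both $|f(x)|$ and $Q(f)=\operatorname{tr}G$ depend only on $G=\sum_af^a(f^a)^T$, so $d$ components suffice. The pairs $(h,G)$ arising from dominated pairs with $c(h)=1$ form a compact set $K$, because $Q(h)\le1$ and $\operatorname{tr}G\le1$. Let $K_0$ be the subset where $\operatorname{tr}G=1$. It is nonempty, since otherwise $Q$ could be scaled up.

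Suppose that $(1,I)/d$ is not in the convex hull of $K_0$. Then some symmetric matrix $A$ and linear form $c'$ satisfy
$$\max_{K_0}\big(\operatorname{tr}AG-2c'(h)\big)<\big(\operatorname{tr}A-2c'(1)\big)/d.$$
Adding multiples of $c$ to $c'$, or of $I$ to $A$, shifts both sides equally. So we may assume that $c'(1)=0$, that the left side is negative, and that $\operatorname{tr}A>0$.

In a neighbourhood of $K_0$ we then have $\operatorname{tr}((I+\varepsilon A)G)\le(1+\varepsilon c'(h))^2$ for all $\varepsilon>0$. On the rest of $K$ this holds for small $\varepsilon$, as $\operatorname{tr}G$ stays away from 1. Thus $(I+\varepsilon A,c+\varepsilon c')$ is admissible and has a larger determinant, a contradiction.

This proves the first three identities. To get the fourth, replace each $f_i$ by the $2^d$ copies obtained by changing the signs of its components, and share the weight equally.

Let $e_x\in\mathbb R^d$ represent evaluation at $x$. Since $Q(h_i)\le1$,
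$$h_i(x)^2\le|e_x|^2=\sum_jw_j|f_j(x)|^2\le\sum_jw_jh_j(x)^2\le\max_jh_j(x).$$
Hence every $h_i$ is at most 1. If $h_i(x)=1$, then $h_i=e_x$ is a unit vector and every $h_j(x)$ is 0 or 1.

Suppose this happens for each $i$, at a point $x_i$. Then $\langle h_j,h_i\rangle=h_j(x_i)\in\{0,1\}$, so the distinct $h_i$ are orthonormal. Evaluating $\sum w_jh_j=1$ at $x_i$ shows that each has total weight 1. There are therefore $d$ of them, they sum to 1, and they define a simplex of size $\sigma(X)$. □

*Proof of the upper bound.* If $s(X)=\sigma(X)$, take tensor powers. Otherwise, by Lemma 3, some index $i_0$ has $\vartheta=\max h_{i_0}<1$. Put $p=w_{i_0}/d$. It suffices to treat large $v$.

**1. The candidates.** Fix a unit vector $e\in\mathbb R^R$, where $R=2^d$. For $\omega=(i_1,\dots,i_v)$ put $w_\omega=\prod_kw_{i_k}$ and
$$H_\omega(x)=\prod_kh_{i_k}(x_k),\qquad F_\omega(x)=\Gamma(f_{i_1}(x_1))\cdots\Gamma(f_{i_v}(x_v))\,e.$$
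The components $F_\omega^1,\dots,F_\omega^R$ lie in $X^{\otimes v}$, and $|F_\omega|\le H_\omega\le1$. We have $\sum w_\omega=D$ and $\sum w_\omega H_\omega=1$. Moreover,
$$Q^{\otimes v}(F_\omega)=1,\qquad\sum_{\omega,\rho}w_\omega F_\omega^\rho(F_\omega^\rho)^T=I.\tag5$$
The first identity follows by applying $|\Gamma(u)y|=|u||y|$ to each coefficient of $F_\omega$. For the second, expand
$$F_\omega=\sum_{a_1,\dots,a_v}(f_{i_1}^{a_1}\otimes\dots\otimes f_{i_v}^{a_v})\,\gamma_{a_1}\cdots\gamma_{a_v}e.$$
The cross terms vanish by the fourth identity of Lemma 3. The diagonal terms sum to $I$ by the third.

**2. The random choice.** Draw a set $\mathcal S$ of $D$ pairs $(\omega,\rho)$ with probability $\det(F_{\mathcal S})^2\prod_{\mathcal S}w_\omega$, where $F_{\mathcal S}$ has the chosen $F_\omega^\rho$ as columns. By (5) and the Cauchy–Binet formula, these probabilities sum to 1. The same formula gives, for $z_\omega\ge0$,
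$$\mathbb E\prod_{\mathcal S}(1+z_\omega)=\det\Big(I+\sum_{\omega,\rho}z_\omega w_\omega F_\omega^\rho(F_\omega^\rho)^T\Big)\le\exp\sum_\omega w_\omega z_\omega.\tag6$$
Comparing first-order terms gives $\mathbb E\sum_{\mathcal S}z_\omega=\sum_\omega w_\omega z_\omega$.

Call $\omega$ good if $i_0$ occurs in it at least $pv/2$ times, and bad otherwise. For large $v$, each of the following events has probability at least $3/4$.

(a) *$\det(F_{\mathcal S})^2\ge\frac14(eR)^{-D}$, where $e$ now denotes Euler's number.* Indeed, the sum of $\prod_{\mathcal S}w_\omega$ over all sets $\mathcal S$ is at most $(RD)^D/D!\le(eR)^D$.

(b) *At most $16D/(pv)$ elements of $\mathcal S$ are bad.* By Chebyshev's inequality for the binomial law, the bad $\omega$ have total weight at most $4D/(pv)$. Apply Markov's inequality.

(c) *The sum $W$ of $H_\omega$ over the good elements of $\mathcal S$ is at most 6 on $\Omega^v$.* For good $\omega$ we have $H_\omega\le\delta:=\vartheta^{pv/2}$. Since $2^t\le1+t$ on $[0,1]$, inequality (6) gives $\mathbb E\,2^{W(x)/\delta}\le e^{1/\delta}$. So $W(x)>2$ has probability at most $(e/4)^{1/\delta}$ for each $x$.

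To pass to all $x$, take a $1/(v+1)$-net of the evaluation forms in the dual unit ball of $(X,\|\cdot\|_\infty)$. It gives $Y\subset\Omega$ with $|Y|\le(2v+3)^d$ and $\|g\|_\infty\le(1+1/v)\max_Y|g|$ for all $g\in X$. Applying this in each variable gives $\|W\|_\infty\le e\max_{Y^v}W$. The union bound concludes, because $(2v+3)^{dv}(e/4)^{1/\delta}\to0$.

**3. The simplex.** Fix $\mathcal S$ satisfying (a), (b) and (c). Put $t_\omega=1$ for good $\omega$ and $t_\omega=1/D$ for bad $\omega$. For any choice of signs, the $D$ functions
$$t_\omega(H_\omega\pm F_\omega^\rho)/14,\qquad(\omega,\rho)\in\mathcal S,$$
are nonnegative and have sum at most 1. Call them $\mu_1,\dots,\mu_D$. Since $F=\frac12((H+F)-(H-F))$ and the determinant is multilinear, some choice of signs gives
$$|\det\mu|\ge14^{-D}\,|\det F_{\mathcal S}|\prod_{\mathcal S}t_\omega\ge\tfrac12\big(14\sqrt{eR}\;d^{16/p}\big)^{-D}.$$
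Write $1=\sum_j\beta_j\mu_j$. Some $\beta_j$ is at least 1, because $\sum\mu_j\le1$. Replacing that $\mu_j$ by $1-\sum_{k\ne j}\mu_k$ multiplies the determinant by $\beta_j$ and gives the required basis. □

### Theorem 2

*Proof.* By Proposition 3 and Lemma 2, the pair $(Q,c)$ attached to the product simplex is admissible. By Proposition 1, this simplex is smallest. Its volume follows from the formula for the determinant of a Kronecker product.

For any smallest simplex, (2) is an equality, so each of its dual basis functions $\lambda$ satisfies $Q(\lambda)=c(\lambda)=1$. Single out one variable $x_k$ and apply the construction of Lemma 2 to $(\lambda,\lambda)$. The resulting pair $(\tilde h,\tilde f)$ gives equality in (1) for $\Pi_{n_k}$.

By Proposition 3, all components of $\tilde f$ are multiples of one basis function of $S_{n_k}$. The form in the remaining variables is definite, so $\lambda$ is this function of $x_k$ times a function of the other variables. As this holds for every $k$, $\lambda$ is a multiple of a product of basis functions. The multiple is 1 because $c(\lambda)=1$. □

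### Theorem 3

Through $x=(1+\cos\theta)/2$, identify $\Pi_n$ with the even trigonometric polynomials of degree at most $n$. Integrals are means over the circle. We use the orthonormal basis $1,\sqrt2\cos k\theta$ and put $d=n+1$.

A **profile** of order $m$ is a nonnegative vector $a=(a_0,\dots,a_m)$ with $\sum a_j^2=1$. It is symmetric if $a_j=a_{m-j}$ for all $j$. Put
$$a^{[k]}=\sum_{i+j=m+k}a_ia_j\in[0,1].$$
For a random profile, put
$$G_k=\tfrac12\,\mathbb E\big[(a^{[k]})^2+(a^{[-k]})^2\big],\qquad J=\frac1{m+1}\sum_{k=0}^m\log G_k.$$
Let $B_m$ be the maximum of $J$, and let $A_m$ be its maximum over random symmetric profiles. Both are attained by finitely supported laws, by compactness and Carathéodory's theorem. The constant profile has $a^{[k]}=1-|k|/(m+1)$, so
$$-2\le A_m\le B_m\le0.$$

For a set $E$ of indices, let $r_k$ be the part of $a^{[k]}$ made of the terms with $i\in E$ or $j\in E$. Young's convolution inequality gives
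$$\sum_kr_k^2\le4\Big(\sum_{i\in E}a_i\Big)^2\le4|E|.\tag7$$

We proceed through four lemmas. Limits are taken as $n\to\infty$.

**Lemma 4.** *For fixed even $L$, $A_{n+L}\le A_n+o(1)$.*

*Proof.* Take an optimal random symmetric profile of order $n+L$, with moments $G_k$. Delete $L/2$ entries at each end and normalize, using the constant profile if only zeros remain. By (7) and Minkowski's inequality, the new moments satisfy $\sqrt{G_k}\le\sqrt{G_k'}+\rho_k$ for $0\le k\le n$, with $\sum\rho_k^2\le4L$.

Mix the new law with the constant profile to get moments $G_k''=(G_k'+\varepsilon F_k)/(1+\varepsilon)$, where $F_k=(1-k/d)^2$ and $\varepsilon=n^{-1/2}$. Then
$$\sqrt{G_k}\le\sqrt{(1+\varepsilon)G_k''}\,\big(1+\rho_k/\sqrt{\varepsilon F_k}\big).$$
By $\log(1+u)\le\sqrt u$, Hölder's inequality and $\sum F_k^{-1/3}\le3d$,
$$\sum_{k=0}^n\log\big(1+\rho_k/\sqrt{\varepsilon F_k}\big)\le(4L/\varepsilon)^{1/4}(3d)^{3/4}=o(n).$$
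Hence $(d+L)A_{n+L}\le\sum_{k=0}^n\log G_k\le dA_n+o(n)$. We conclude using $A_{n+L}\ge-2$. □

**Lemma 5.** $\log\big(d/s(\Pi_n)^2\big)\le A_n+o(1)$.

*Proof.* Let $\lambda_1,\dots,\lambda_d$ be the dual basis of a smallest simplex. Put $p_j=\lambda_j/\int\lambda_j$ and $\Sigma=\frac1d\sum_jp_jp_j^T$. The numbers $\int\lambda_j$ sum to 1, so their product is at most $d^{-d}$. Therefore
$$\det\Sigma\ge\big(d/s(\Pi_n)^2\big)^d.\tag8$$

Fix an even $L\ge2$, put $m=n+L$, and let
$$\psi(\theta)=\sin\theta\sum_{j<L/2}\binom{2j}j4^{-j}\cos^{2j}\theta.$$
The sum is a partial sum of the series for $1/|\sin\theta|$. So $|\sin\theta|\le|\psi|\le1$, and $\varepsilon_L=-\int\log\psi^2$ tends to 0 as $L\to\infty$.

Each $\mu=p_j(1+\psi)$ is nonnegative, with mean 1 and degree at most $m$. By the Fejér–Riesz theorem, $\mu=|\sum_{l=0}^mg_le^{il\theta}|^2$. Define a symmetric profile by $a_l^2=(|g_l|^2+|g_{m-l}|^2)/2$. By the Cauchy–Schwarz inequality,
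$$|\hat\mu(k)|\le\tfrac12\sum_l\big(|g_{l+k}g_l|+|g_{m-l-k}g_{m-l}|\big)\le\sum_la_{l+k}a_l=a^{[k]}.$$

For $1\le k\le m$, let $u_k$ and $u_k'$ be the averages over $j$ of $\langle p_j,\sqrt2\cos k\theta\rangle^2$ and $\langle\psi p_j,\sqrt2\sin k\theta\rangle^2$. Both are at most 2, and the average of $|\hat\mu(k)|^2$ is $(u_k+u_k')/2$.

Take the constant profile with probability $1/m$, and otherwise the profile of a uniformly chosen $j$. Its moments satisfy
$$G_k\ge(m+1)^{-3}\quad(0\le k\le m),\qquad G_k\ge(1-1/m)\sqrt{u_ku_k'}\quad(1\le k\le m).\tag9$$

Hadamard's inequality gives $\prod_{k=1}^nu_k\ge\det\Sigma$. To treat the $u_k'$, let $\Psi$ be the $m\times d$ matrix of multiplication by $\psi$, from the cosine basis to the sine basis. Let $e_1,\dots,e_d\in\Pi_n$ be orthonormal eigenvectors of $\Psi^T\Psi$. Since $\sum_i e_i(\theta)^2\le2d$, Jensen's inequality gives
$$\log\det\Psi^T\Psi=\sum_i\log\int\psi^2e_i^2\ge\int\Big(\sum_ie_i^2\Big)\log\psi^2\ge-2d\varepsilon_L.$$

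The principal minors of order $d$ of $\Psi\Sigma\Psi^T$ sum to $\det\Sigma\,\det\Psi^T\Psi$, and there are at most $m^L$ of them. By Hadamard's inequality, some set $E\subset\{1,\dots,m\}$ with $d$ elements therefore satisfies
$$\prod_{k\in E}u_k'\ge m^{-L}e^{-2d\varepsilon_L}\det\Sigma.$$

Use the second bound of (9) on $E\cap\{1,\dots,n\}$, and the first on the remaining indices, of which there are at most $2L$. Since $u_k,u_k'\le2$, we get
$$dA_m\ge(m+1)A_m\ge\log\det\Sigma-d\varepsilon_L-O(L\log m).$$
By (8) and Lemma 4, $\log(d/s(\Pi_n)^2)\le A_n+\varepsilon_L+o(1)$. Now let $L\to\infty$. □

**Lemma 6.** $\log\big(d/\sigma(\Pi_n)^2\big)\ge B_n-o(1)$.

*Proof.* Take a random profile attaining $B_n$, and put
$$\rho_k(a)=\frac{(a^{[k]})^2+(a^{[-k]})^2}{2dG_k}.$$
Moving a small mass to a profile $a$ changes $J$ at the rate $\sum_{k=0}^n\rho_k(a)-1$. So $\sum_k\rho_k(a)\le1$ for every $a$.

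Let $g(\theta)=\sum_ja_je^{i(j-n/2)\theta}$, and let $\alpha$ be an independent uniform angle. With $\mathbb C=\mathbb R^2$, the functions
$$h=\tfrac12\big(|g(\alpha+\theta)|^2+|g(\alpha-\theta)|^2\big),\qquad f=\tfrac12\big(g(\alpha+\theta)^2+g(\alpha-\theta)^2\big)$$
form a dominated pair in $\Pi_n$, and $\mathbb Eh=1$.

The coordinates of $f$ are $a^{[0]}$ and $(a^{[k]}e^{ik\alpha}+a^{[-k]}e^{-ik\alpha})/\sqrt2$ for $1\le k\le n$. In Proposition 2 we thus have $G=\operatorname{diag}(G_0,\dots,G_n)$ and
$$\tau=\sum_{k\ge0}\rho_k+\sum_{k\ge1}\rho_k'\cos2k\alpha,\qquad0\le\rho_k'\le\rho_k,$$
where $\rho_k'$ depends only on $a$. Hence $\mathbb E\tau^2\le1+\sum_k\mathbb E\rho_k^2$.

Now $\mathbb E\rho_k=1/d$ and $\rho_k\le\min(1,1/(dG_k))$. Since $B_n\ge-2$ and all $G_k\le1$, at most $4d/\log d$ indices have $G_k<d^{-1/2}$. Therefore $\sum_k\mathbb E\rho_k^2\le d^{-1/2}+4/\log d$, and Proposition 2 concludes. □

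**Lemma 7.** *There is $\eta_0>0$ such that $B_n\ge A_n+\eta_0$ for all large $n$.*

*Proof.* Take a random symmetric profile $a$ attaining $A_n$, with moments $G_k$. Put
$$\delta=e^{-4}/64,\qquad t=\delta/\sqrt{128},\qquad x_j=2j/n-1.$$
By symmetry, $\tilde a_j=a_j\sqrt{1+tx_j}$ is again a profile. For $0\le k\le n$,
$$\tilde a^{[\pm k]}=\sum_{i+j=n+k}a_ia_j\sqrt{(1\pm tx_i)(1\pm tx_j)}.$$
In this sum $x_i+x_j=1+x_k$, so
$$(1\pm tx_i)(1\pm tx_j)=(1\pm t)(1\pm tx_k)+t^2(1-x_i)(1-x_j).$$

Define $r_k$ as in (7), with $E=\{i:1-x_i<\delta\}$. The last term above is nonnegative, and it is at least $t^2\delta^2$ when $i,j\notin E$. Hence
$$(\tilde a^{[\pm k]})^2\ge(1\pm t)(1\pm tx_k)(a^{[k]})^2+t^2\delta^2(a^{[k]}-r_k)^2.$$
Averaging over the two signs and over $a$ gives
$$\tilde G_k\ge(1+t^2x_k)G_k+t^2\delta^2\,\mathbb E(a^{[k]}-r_k)^2.$$

Since $A_n\ge-2$, at least half of the indices $k$ have $G_k\ge e^{-4}$. For large $n$ we have $|E|\le\delta d$. By (7), at least three quarters of the indices then have $\mathbb Er_k^2\le16\delta=e^{-4}/4$. So at least a quarter have both properties, and for these $\mathbb E(a^{[k]}-r_k)^2\ge G_k/4$.

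Let $\chi_k$ be the indicator of these indices. Then $\tilde G_k/G_k\ge1+t^2(x_k+\chi_k\delta^2/4)$. Using $\sum_kx_k=0$ and $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we obtain
$$B_n-A_n\ge t^2\delta^2/16-4t^4=\delta^4/4096.\qquad\square$$

*Proof of Theorem 3.* By Lemmas 5, 6 and 7,
$$2\log\frac{s(\Pi_n)}{\sigma(\Pi_n)}\ge B_n-A_n-o(1)\ge\eta_0-o(1).$$
This proves the first assertion with $\eta=\eta_0/4$. The second follows from Theorem 1. □
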